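# When Robust Teams Stop Being Teams: Fictitious Uncertainty Sets and the Curse of Multiagency

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust Markov games with *fictitious* uncertainty sets, each agent averages over the behavior of the others before taking a worst case over the dynamics. We ask what this does to a team, in which all agents have the same reward, divergence and uncertainty level. The natural solution concept is the logit equilibrium at temperature $\tau$, from the behavioral literature that motivates the model. With nominal dynamics, or with $(s,\boldsymbol a)$-rectangular total variation (TV) sets, a team can learn one from polynomially many samples at every temperature.

We show that fictitious sets behave very differently. Every finite game embeds exactly in a fictitious team, and computing a logit equilibrium is PPAD-hard for two teammates. With $n$ agents, TV sets, and a fixed horizon and sufficiently large fixed state space, we prove upper and lower bounds on the sample complexity that are both *doubly* exponential in $1/\tau$, until they become exponential in $n$. The curse of multiagency therefore sets in at a temperature of order $1/\log\log n$, although it is absent at $\tau=0$. An exponential lower bound also holds for every jointly convex divergence whose worst-case value is not affine on the interior of the simplex.

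## 1 Introduction

Distributionally robust Markov games (RMGs) protect multi-agent policies against errors in a simulator. Shi, Gai, Mazumdar, Chi and Wierman [1] introduced fictitious uncertainty sets for these games. Agent $i$ centers its set at the nominal kernel averaged over the other agents' actions. In the older $(s,\boldsymbol a)$-rectangular model [2], there is a separate set for every joint action.

Two arguments are given in [1] for the new model. It reflects experimental work on quantal response and risk attitudes, and it leaves each agent facing an ordinary robust MDP. The same paper learns a robust coarse correlated equilibrium (CCE) without the *curse of multiagency*, that is, without a sample size exponential in the number of agents.

### 1.1 A question about cooperation

**Teams.** For cooperative agents one expects more than a CCE. The common value is a potential function, so letting agents improve one at a time finds an equilibrium in product policies. The argument tolerates entropy regularization and $(s,\boldsymbol a)$-rectangular uncertainty.

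**Teams with fictitious sets.** Under fictitious sets, an agent conditions on its own randomization but treats its teammates' randomization as risk. Two agents with identical preferences may therefore disagree about a mixed policy. This leads to the question:

> *If all agents share the reward and the attitude to uncertainty, is a fictitious RMG still a cooperative problem, and can its equilibria be learned without the curse of multiagency?*

### 1.2 Contributions

We answer the question for logit equilibria. These coincide with robust Nash equilibria (NE) of every subgame at $\tau=0$.

- **Fictitious teams contain all games.** Any game in which all but $L$ players share a payoff embeds in a two-step TV team whose number of states depends only on $L$ (Theorem 1). The embedding preserves logit equilibria and exponential-weights trajectories.
- **The cost is doubly exponential in $1/\tau$.** Uniform sampling succeeds with $(2S)^{\exp(2H/\tau)}$ times polynomially many samples (Theorem 2). Every adaptive algorithm needs $2^{\Omega(\min\{n,\exp(c/\tau)\})}$ samples (Theorem 3).
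- **The curse is not special to TV.** An exponential lower bound holds for jointly convex divergences with a non-affine worst-case value, including KL and $\chi^2$ (Theorem 4).

| Uncertainty set (TV) | Rewards | Equilibrium | Samples |
|---|---|---|---|
| fictitious [1] | general | robust CCE | polynomial |
| $(s,\boldsymbol a)$-rectangular [3] | general | robust CCE | polynomial |
| $(s,\boldsymbol a)$-rectangular (Prop. 1) | common | logit, any $\tau$ | polynomial |
| fictitious (Prop. 1) | common | robust NE | polynomial |
| **fictitious (Thm. 2)** | common | logit | $\le \mathrm{poly}\cdot(2S)^{\exp(2H/\tau)}$ |
| **fictitious (Thm. 3)** | common | logit | $\ge 2^{\Omega(\min\{n,\exp(c/\tau)\})}$ |

*Table 1. The last row is at accuracy $c/n$, for $\tau$ between $1/n$ and a small constant.*

**Notation.** We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, and $\mathcal H$ for Shannon entropy. Logarithms are natural. Under a product distribution, $\mathbb E[\,\cdot\mid a_i]$ fixes agent $i$'s action and averages over the others.

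### 1.3 Related works

**Robust Markov games.** Besides [1], the curse has been broken for robust CCE with $(s,\boldsymbol a)$-rectangular TV sets [3] and with contamination sets [4]. The fictitious model is extended to linear function approximation in [5]. Robust NE are PPAD-hard in zero-sum games with reward uncertainty [6]. There the players' interests conflict from the outset.

**Teams and bounded rationality.** The potential argument is due to Monderer and Shapley [7], and Cen, Chen and Chi [8] give polynomial rates under entropy regularization. Logit equilibria are due to McKelvey and Palfrey [9]. Risk aversion combined with logit response can make general games tractable [10], and has recently been studied in collaborative games [11]. We exhibit the opposite effect.

**Query lower bounds.** Approximate NE of general $n$-player games require exponentially many queries [12, 13]. Those constructions give different payoffs to linearly many players. We use [13] for Theorem 4. Theorem 3 needs a new construction with a constant number of payoff functions, which we reduce from the fixed-point problem of Chen and Teng [14]. Its use of relays with nested switching thresholds is modeled on Preisach's theory of hysteresis [15].

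## 2 Preliminaries

### 2.1 Robust teams

There are $n$ agents, a horizon $H$, a state space $\mathcal S$ of size $S$, and action sets of sizes $A_i\le A$. The nominal transition distributions are $P^0_{h,s,\boldsymbol a}$. In a *team*, all agents have the same reward $r_h(s,\boldsymbol a)\in[0,1]$, divergence $\rho$ and radius $\sigma$. Put

$$\Psi(P,V)=\inf\{P'V:\ P'\in\Delta(\mathcal S),\ \rho(P',P)\le\sigma\}.$$

For a product Markov policy $\pi$, set $V^\pi_{i,H+1}=0$ and $V^\pi_{i,h}(s)=\langle\pi_{i,h}(s),Q^\pi_{i,h}(s,\cdot)\rangle$. The robust Bellman equations of the two models [1, 2] are

$$\text{fictitious:}\quad Q^\pi_{i,h}(s,a_i)=\mathbb E[r_h(s,\boldsymbol a)\mid a_i]+\Psi\big(\mathbb E[P^0_{h,s,\boldsymbol a}\mid a_i],V^\pi_{i,h+1}\big),\tag{1}$$

$$\text{rectangular:}\quad Q^\pi_{i,h}(s,a_i)=\mathbb E\big[r_h(s,\boldsymbol a)+\Psi(P^0_{h,s,\boldsymbol a},V^\pi_{i,h+1})\mid a_i\big].\tag{2}$$

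Except in Theorem 4, $\rho$ is the TV distance.

### 2.2 Logit equilibria

For a mixed action $x$ and a payoff vector $q$, define

$$\Gamma_\tau(x;q)=\max_{x'}\{\langle x',q\rangle+\tau\mathcal H(x')\}-\langle x,q\rangle-\tau\mathcal H(x).$$

A product policy is an *$(\varepsilon,\tau)$-equilibrium* if

$$\Gamma_\tau\big(\pi_{i,h}(s);Q^\pi_{i,h}(s,\cdot)\big)\le\varepsilon\qquad\text{for all }i,h,s.$$

We use the same term for normal-form games. For $\varepsilon=0$ and $\tau>0$, the condition says that $\pi_{i,h}(\cdot\mid s)\propto\exp(Q^\pi_{i,h}(s,\cdot)/\tau)$. This is the agent-form logit equilibrium of [9] with robust Q-functions. An $(\varepsilon,0)$-equilibrium is an $H\varepsilon$-approximate robust NE, by backward induction.

## 3 Teams with Fictitious Uncertainty Sets

### 3.1 What survives of cooperation

Equations (1) and (2) agree on deterministic policies. The standard potential argument therefore gives the following baseline.

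**Proposition 1.** *With probability $1-\delta$, an $(\varepsilon,\tau)$-equilibrium can be learned from $\mathrm{poly}(n,A,S,H,1/\varepsilon,\log(1/\delta))$ simulator calls in (a) rectangular teams, for every $\tau\ge0$, and (b) fictitious teams, if $2\tau\log A\le\varepsilon$.*

### 3.2 Every game is a fictitious team

Consider a normal-form game $G$ with action sets $B_i$ and payoffs $u_i\in[0,1]$. We say it has *$L$ outsiders* if the players $i>L$, called *members*, share one payoff $u_0$. Every game has this form with $L=n$.

**Theorem 1 (Embedding).** *Let $\sigma\in(0,1)$, let $G$ have $L\ge1$ outsiders, and put $\kappa=\min\{\sigma,1-\sigma\}/(32\cdot16^L)$. There is a fictitious team with $H=2$ and $S=4^{L+1}+1$ in which outsiders choose $a_i=(b_i,\omega_i)\in B_i\times\{\pm1\}$ and members choose $a_i=b_i$. Its reward and transition at $\boldsymbol a$ are computed from the signs and the payoffs of $G$ at $\boldsymbol b$.*

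*Fix a product policy and an initial state, and let $y$ be the distribution of $\boldsymbol b$ at the first step.*

*(a) If every sign has mean zero, then for every $i$, with a constant independent of $a_i$,*

$$Q_{i,1}(a_i)=\mathrm{const}+\kappa\,u_i(b_i,y_{-i}).\tag{3}$$

*(b) If the policy is an $(\varepsilon,\tau)$-equilibrium with $\tau>0$ and $\varepsilon\le16^{-L-1}\tau$, then (3) holds and $y$ is an $(\varepsilon/\kappa,\tau/\kappa)$-equilibrium of $G$.*

The first-step logit equilibria of the team are thus exactly those of $G$ with independent fair signs attached. By (a), exponential weights on exact robust Q-functions, started from the uniform policy, reproduces exponential weights in $G$ with a rescaled step size. Its cycles therefore occur in teams too.

**Corollary 1.** *For fixed rational $\sigma\in(0,1)$, computing an $(\varepsilon,\tau)$-equilibrium of a fictitious team is PPAD-hard with $n=H=2$, $S=17$ and $\varepsilon,\tau=\Theta(A^{-2})$.*

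The proofs for this section are in Appendix B.

## 4 Sample-Efficient Learning: Algorithm and Theory

### 4.1 Problem setting and goal

As in [1], the learner has a generative model. A query $(h,s,\boldsymbol a)$ returns $r_h(s,\boldsymbol a)$ and an independent sample from $P^0_{h,s,\boldsymbol a}$. The goal is an $(\varepsilon,\tau)$-equilibrium of a fictitious team. We count queries and do not restrict computation.

### 4.2 Algorithm design

For a product distribution $x$, let $W(x)=\prod_iA_i\|x_i\|_2^2$. This is the second moment of its density with respect to the uniform distribution. Put

$$W_0=\min\Big\{(2S)^{\exp(2H/\tau)},\ \prod_iA_i\Big\},\qquad \mathcal X=\{x:W(x)\le W_0\},\qquad\eta=\frac{\varepsilon}{4H}.$$

We will show that $\mathcal X$ contains every logit equilibrium of every stage game. Uniform samples can then evaluate all candidates at once.

**Algorithm 1.** Set $\widehat V_{i,H+1}=0$. For $h=H,\dots,1$ and each state $s$:

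1. Query $N$ independent, uniformly random joint actions.
2. For all $x\in\mathcal X$, estimate the right side of (1), with continuation $\widehat V_{i,h+1}$, by importance weighting (Appendix C). Call the estimate $\widehat q_i(\cdot\,;x)$.
3. Let $\pi_h(s)$ be any $x\in\mathcal X$ with $\max_i\Gamma_\tau(x_i;\widehat q_i(\cdot\,;x))\le2\eta$, or the uniform distribution if there is none.
4. For this $x$, set $\widehat V_{i,h}(s)=\langle x_i,\widehat q_i(\cdot\,;x)\rangle$, clipped to $[0,H-h+1]$.

### 4.3 Theoretical guarantees

**Theorem 2 (Upper bound).** *For $\tau>0$ and $\varepsilon,\delta\in(0,1)$, Algorithm 1 returns an $(\varepsilon,\tau)$-equilibrium with probability at least $1-\delta$ using*

$$O\left(\frac{SH^5A\sum_iA_i}{\varepsilon^2}\;W_0\;\log\frac{nASH}{\varepsilon\delta}\right)\quad\text{samples}.$$

The double exponential in $W_0$ is necessary. Let $S_0=4^{17}+1$.

**Theorem 3 (Lower bound).** *For every $\sigma\in(0,1)$ there is $c>0$ such that the following holds for all large $m$. Suppose that*

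$$n\ge12m+16,\qquad 0<\tau\le\frac{c}{\log m},\qquad\varepsilon\le c\min\Big\{\tau,\frac1m\Big\}.$$

*Any algorithm that finds an $(\varepsilon,\tau)$-equilibrium with probability $2/3$ needs $\Omega(2^m)$ samples on fictitious teams with $H=2$ and $S=S_0$. In the hard teams, sixteen agents have at most $4n$ actions and all others have two. The bound holds even if rewards are known and queries return exact transition probabilities.*

**The critical temperature.** Fix $\sigma$, $H\ge2$ and $S\ge S_0$, and let $A\le4n$ and $\varepsilon=c/n$. The hard teams can be padded with zero-reward states and steps. Proposition 1 and Theorems 2 and 3 then give the following worst-case sample complexities.

| Temperature | Samples |
|---|---|
| $\tau\le\varepsilon/(2\log A)$ | $\mathrm{poly}(n)$ |
| $1/n\le\tau\le c/\log n$ | $2^{\Omega(n)}$ |
| $1/n\le\tau\le c/(3\log\log n)$ | at least $n^{\Omega(\log n)}$ |
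| $\tau\ge2H/\log\log n$ | $\mathrm{poly}(n)$ |

The middle rows use $m=\lfloor(n-16)/12\rfloor$ and $m=\lceil\log^2n\rceil$, respectively.

**Other divergences.** If $\Psi(\cdot,V)$ is affine for every $V$, then (1) and (2) are the same model. Apart from behavior on the boundary of the simplex, this is the only way for a convex divergence to avoid the curse.

**Theorem 4.** *Let $\rho$ be jointly convex with $\rho(P,P)=0$. Fix $\mathcal S$ and $\sigma$ such that some $\Psi(\cdot,V)$ is not affine on the relative interior of $\Delta(\mathcal S)$. For some $\tau=\Theta(n^{-3})$ and $\varepsilon=\Theta(n^{-5})$, finding an $(\varepsilon,\tau)$-equilibrium with probability $2/3$ needs $2^{\Omega(n)}$ samples on fictitious teams with $H=2$ and $\sum_iA_i=O(n)$.*

This covers KL and $\chi^2$ for every $\sigma>0$, and TV for $\sigma\in(0,1)$, with only two states. In each case the worst-case probability of the better state vanishes for small nominal probabilities and is positive for large ones.

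**Comparisons with prior works.** The CCE guarantees of [1, 3, 4] allow correlation between agents and do not conflict with these bounds. The lower bounds of [12, 13] concern games that are already hard without uncertainty. Our instances become easy if $\sigma$ is set to zero, or if (1) is replaced by (2). Their hardness comes from the order of averaging and worst case. We know of no earlier separation of this kind for agents with identical preferences.

**Technical insights.** Independent agents share at most $\log S$ units of information about the next state. So only a few of them can both randomize substantially and face a large incentive. At temperature $\tau$, every action keeps a relative weight of at least $e^{-H/\tau}$. This bounds the total distance of an equilibrium from the uniform policy and gives Theorem 2.

A matching lower bound must keep $e^{\Omega(1/\tau)}$ agents nearly deterministic, each with a constant incentive, using one bounded common payoff. We store two $m$-bit numbers in groups of agents who are rewarded for agreeing. Sixteen outsiders steer these numbers to a fixed point, and Theorem 1 turns the outsiders into teammates.

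## 5 Conclusion

Once agents randomize, common preferences do not make a fictitious RMG cooperative. For TV sets, the resulting sample cost is doubly exponential in the inverse temperature. We have not optimized the constants. We leave open whether Theorem 3 holds with two actions for every agent, whether Theorem 2 can be achieved efficiently, and what the critical temperature is for KL and $\chi^2$.

## A Preliminaries

The TV adversary moves up to $\sigma$ mass from the best states to a worst one. This gives the standard formulas (see [1, 3, 16])

$$\Psi(P,V)=\min V+\int_{\min V}^\infty\big(P(V>t)-\sigma\big)_+\,dt=\max_{\alpha\in V(\mathcal S)}\big\{P\min(V,\alpha)-\sigma(\alpha-\min V)\big\}.\tag{4}$$

For $0\le V\le H$, $\Psi$ is therefore $H$-Lipschitz in $P$ for the TV distance. By definition it is also $1$-Lipschitz in $V$ for the supremum norm.

We use three elementary properties of the gap, the first for $\tau>0$:

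$$\Gamma_\tau(x;q)=\tau\,\mathrm{KL}\big(x\,\|\,\mathrm{softmax}(q/\tau)\big),\tag{5}$$

$$|\Gamma_\tau(x;q)-\Gamma_\tau(x;q')|\le2\|q-q'\|_\infty,\qquad|\Gamma_\tau(x;q)-\Gamma_0(x;q)|\le\tau\log(\#\text{actions}).\tag{6}$$

## B Proofs for Section 3

### B.1 Proof of Proposition 1

Under (2), all agents have the same value function. Work backward with a common estimate $\widehat V_{h+1}$. At $(h,s)$, put

$$g(\boldsymbol a)=r_h(s,\boldsymbol a)+\Psi(P^0_{h,s,\boldsymbol a},\widehat V_{h+1})\in[0,H].$$

By (4) and Hoeffding's inequality, all $\mathbb E[g\mid a_i]$ can be estimated within $\eta'=\varepsilon/(16H)$ from polynomially many samples. To do so, draw joint actions, and then draw next states for each of them.

Start from the uniform distribution. While some agent's estimated gap exceeds $\varepsilon/2$, replace its mixed action by its estimated regularized best response. By (6), each update raises $\mathbb E_xg+\tau\sum_i\mathcal H(x_i)$ by at least $\varepsilon/2-4\eta'\ge\varepsilon/4$. This quantity can rise by at most $H$, so there are at most $4H/\varepsilon$ updates.

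Let $\widehat V_h(s)$ be the clipped estimate of the final $\mathbb E_xg$. Value errors grow by at most $\eta'$ per step, so every true gap is at most $\varepsilon/2+2H\eta'\le\varepsilon$. This proves (a).

For (b), run the procedure at temperature zero and accuracy $\varepsilon/2$, with a deterministic start and deterministic responses. Equations (1) and (2) agree on the output, and (6) completes the proof. ∎

### B.2 Proof of Theorem 1

The idea is to give the adversary many possible quantile cutoffs, each associated with one payoff of $G$. An outsider knows its own sign, and this moves the cutoff to one associated with its own payoff.

**Step 1: a concave family of payoffs.** Put $J=2\cdot4^L$ and $Z=\sum_{i\le L}4^i\omega_i$, so that $|Z|\le2J/3$. For integers $|j|\le J$, set $k(j)=0$ if $|j|\le2$, and $k(j)=i$ if $4^i/2<|j|\le2\cdot4^i$ with $i\in[L]$. Define

$$f_j(\boldsymbol a)=-(Z-j)^2+u_{k(j)}(\boldsymbol b).$$

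The quadratic has second difference $-2$, and the payoffs lie in $[0,1]$. Hence $f_j$ is concave in $j$. Also $|f_j-f_{j-1}|\le10J/3+2\le4J$.

**Step 2: the team.** The states are $-J,\dots,J$. At the second step, state $j$ pays $(j+J)/(2J)$ regardless of the actions. At the first step, from every state, set

$$r_1(\boldsymbol a)=\tfrac12+\kappa f_{-J}(\boldsymbol a),\qquad \mathbb P(s'\ge j\mid\boldsymbol a)=\sigma+2J\kappa\big(f_j(\boldsymbol a)-f_{j-1}(\boldsymbol a)\big)\quad(j>-J).$$

Since $8J^2\kappa=\min\{\sigma,1-\sigma\}$, all these numbers lie in $[0,1]$. The tail probabilities are nonincreasing by concavity, so they define a distribution.

The averages $\bar f_j=\mathbb E[f_j\mid a_i]$ are also concave in $j$. Thus (1) and (4) give

$$Q_{i,1}(a_i)=\tfrac12+\kappa\bar f_{-J}+\kappa\sum_{j>-J}(\bar f_j-\bar f_{j-1})_+=\tfrac12+\kappa\max_j\bar f_j.\tag{7}$$

**Step 3: locating the maximum.** With $\mu=\mathbb E[Z\mid a_i]$,

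$$\bar f_j=-\mathrm{Var}(Z\mid a_i)-(\mu-j)^2+\mathbb E[u_{k(j)}\mid a_i].$$

Comparison with an integer nearest to $\mu$ shows that every maximizer has $(\mu-j)^2\le5/4$. So it lies in the window $|j-\mu|<7/6$. Consider the condition

$$(*_i)\qquad\sum_{i<l\le L}4^l\,|\mathbb E\omega_l|\le\tfrac12.$$

For an outsider $i$, condition $(*_i)$ implies that every $j$ in the window satisfies

$$|j-4^i\omega_i|<\frac{4^i-4}{3}+\frac12+\frac76<\frac{4^i}2,$$

and so $k(j)=i$. For a member, $(*_0)$ implies $|j|<2$, and so $k(j)=0$. In both cases,

$$\max_j\bar f_j=-\mathrm{Var}(Z\mid a_i)-\mathrm{dist}(\mu,\mathbb Z)^2+u_i(b_i,y_{-i}).$$

Changing $a_i$ translates the conditional law of $Z$ by an integer. The first two terms therefore do not depend on $a_i$, and (3) follows from (7). This proves (a).

**Step 4: the signs are nearly fair.** Condition $(*_L)$ is vacuous. Whenever $(*_i)$ holds for an outsider, its Q-function does not depend on $\omega_i$. Then (5) and Pinsker's inequality give

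$$|\mathbb E\omega_i|\le\sqrt{2\varepsilon/\tau}\le\sqrt2\cdot4^{-L-1}.$$

Since $\sum_{l\le L}4^l\sqrt2\cdot4^{-L-1}<1/2$, downward induction proves every $(*_i)$, including $(*_0)$. So (3) holds for all agents. Forgetting a sign cannot increase KL divergence, and (5) gives (b). ∎

### B.3 Proof of Corollary 1

It is PPAD-hard to find a $1/d$-approximate NE of a $d\times d$ game with payoffs in $[0,1]$ [17]. Apply Theorem 1 with $L=1$, $\tau=\kappa d^{-2}$ and $\varepsilon=\tau/256$. By (6), each player's regret under $y$ is at most $d^{-2}(1+\log d)\le1/d$. ∎

## C Proof of Theorem 2

Fix $(h,s)$ and continuation vectors $V_i\in[0,H-1]^S$, which may differ between agents. Let $q_i(a_i;x)\in[0,H]$ be the right side of (1) under the product distribution $x$. By Brouwer's theorem, some $x$ satisfies $x_i=\mathrm{softmax}(q_i(\cdot\,;x)/\tau)$ for every $i$.

**Step 1: every such $x$ lies in $\mathcal X$.** Draw $\boldsymbol a\sim x$ and $s'\sim P^0_{h,s,\boldsymbol a}$. Because the actions are independent,

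$$\sum_i\mathrm{Var}\big(\mathbb E[r_h\mid a_i]\big)\le\mathrm{Var}(r_h)\le\tfrac14,\qquad\sum_iI(a_i;s')\le I(\boldsymbol a;s')\le\log S,$$

where $I$ denotes mutual information. By Pinsker's inequality, the mean squared TV distance between the law of $s'$ given $a_i$ and its unconditional law is at most $I(a_i;s')/2$. The Lipschitz property of $\Psi$ now yields

$$\sum_i\mathrm{Var}_{x_i}(q_i)\le\tfrac12+H^2\log S\le H^2\log(2S).\tag{8}$$

Let $\Lambda_i(t)=\log\big(A_i^{-1}\sum_{a_i}e^{tq_i(a_i;x)/\tau}\big)$. For some $t\in[0,2]$,

$$\log(A_i\|x_i\|_2^2)=\Lambda_i(2)-2\Lambda_i(1)+\Lambda_i(0)=\Lambda_i''(t).$$

The last quantity is $\tau^{-2}$ times the variance of $q_i$ under $\mathrm{softmax}(tq_i/\tau)$. Since $|t-1|\le1$, that distribution is pointwise at most $e^{H/\tau}x_i$. Summing over $i$, and using (8) and $z^2\le e^z$ for $z\ge0$, we get

$$\log W(x)\le e^{H/\tau}(H/\tau)^2\log(2S)\le e^{2H/\tau}\log(2S).$$

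The bound $W(x)\le\prod_iA_i$ always holds.

**Step 2: uniform estimation.** Condition on the samples from later time steps, which fixes $V_i=\widehat V_{i,h+1}$. Take an $\eta/(2H)$-net inside $\mathcal X$ for the norm $\sum_i\|x_i\|_1$. It can be chosen of size at most $(1+4nH/\eta)^{\sum_iA_i}$.

By (4), to estimate $q_i(a_i;x)$ at a net point it suffices to estimate the at most $S$ expectations

$$\mathbb E\big[r_h+\min(V_i(s'),\alpha)\mid a_i\big],\qquad\alpha\in V_i(\mathcal S).$$

Weight a uniformly sampled joint action $\boldsymbol a'$ by $A_i\mathbf 1\{a_i'=a_i\}\prod_{l\ne i}A_lx_l(a_l')$. This gives an unbiased estimate with second moment at most $H^2AW_0$. The median-of-means estimator then has error at most $\eta/2$, except with probability $\delta'$, from $O(H^2AW_0\eta^{-2}\log(1/\delta'))$ samples.

Take a union bound over the net and over $i,a_i,\alpha,h,s$. Extend the estimates to $\mathcal X$ using a nearest net point, which adds an error of at most $\eta/2$. With the sample size in Theorem 2, with probability at least $1-\delta$, we have $\|\widehat q_i-q_i\|_\infty\le\eta$ throughout $\mathcal X$ at every $(h,s)$.

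**Step 3: summing up the errors.** On this event, Step 1 and (6) show that line 3 of the algorithm finds a suitable $x$. Backward induction gives

$$\|\widehat q_i(\cdot\,;\pi_h(s))-Q^\pi_{i,h}(s,\cdot)\|_\infty\le(H-h+1)\eta.$$

By (6), every gap is at most $2\eta+2H\eta\le\varepsilon$. ∎

## D Proof of Theorem 3

### D.1 Proof pipeline

Call $F:[M]^2\to\{(0,0),(\pm1,0),(0,\pm1)\}$ a *Brouwer function* if two conditions hold. First, $z+F(z)\in[M]^2$ for every $z$. Second, no two points at $\ell_\infty$ distance one have opposite nonzero values.

**Fact** ([14, Section 2.1 and Theorem 2.2], in dimension two). *Every Brouwer function has a zero. A randomized algorithm needs $\Omega(M)$ queries in expectation, in the worst case, to find one.*

Take $M=2^{m-1}-1$. We construct a game $G_F$ with $12m$ binary members and $16$ outsiders. Its payoffs at any profile are determined by one value of $F$.

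Put $\delta_0=10^{-7}$ and $\gamma=400\delta_0$. Call a product distribution *stable* if

- every outsider has regret at most $\delta_0$, and
- every member who prefers one action by more than $\delta_0$ plays it with probability one.

We show that stable distributions locate zeros of $F$, and then apply Theorem 1.

### D.2 The game $G_F$

**Labels.** Extend $F$ to $\{0,\dots,M+1\}^2$ by setting, for $0\le z\le M$,

$$F(0,z)=(1,0),\quad F(z+1,0)=(0,1),\quad F(M+1,z+1)=(-1,0),\quad F(z,M+1)=(0,-1).$$

Neighbors still never have opposite nonzero values, because $F$ does not point out of $[M]^2$. Define $\xi_1=F_1-F_2$ and $\xi_2=F_1+F_2$. Then $\xi_k=1$ where coordinate $k$ equals $0$, and $\xi_k=-1$ where it equals $M+1$.

**Quantile gates.** A gate consists of two outsiders, a *setter* and a *checker*. It has a level $p\in(0,1)$ and an input $R$. The input is a function of the actions of players outside the gate, with values in an integer interval $I$.

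The setter chooses the *output* $z\in I$. The checker chooses a test $(w,\pm)$ with $w\in I$. The setter's payoff is

$$\mathbf 1\{z\le w\}\big(\mathbf 1\{R\le w\}-p\big)\ \text{ against }(w,-),\qquad\mathbf 1\{z\ge w\}\big(p-\mathbf 1\{R<w\}\big)\ \text{ against }(w,+).$$

The checker receives the negative of this payoff.

**Registers.** There are two registers, $k=1,2$. We omit the index when describing one of them.

A register has $m$ *cells*, each with six members choosing $\pm1$. The reading $C_j$ of cell $j$ is their common action if they agree, and $*$ otherwise. Let $\ell$ be the first $j$ with $C_j=*$, or $m+1$ if there is none. Each register also has four gates:

| Output | Range | Level | Input |
|---|---|---|---|
| $K$ | $\{1,\dots,m+1\}$ | $0.98$ | $\ell$ |
| $D$ | $\{-6m,\dots,6m\}$ | $1/4$ | $Y$ |
| $D'$ | $\{-6m,\dots,6m\}$ | $3/4$ | $Y$ |
| $Y$ | $\{-6m,\dots,6m\}$ | $1/2$ | $\lfloor(D+D')/2\rfloor+\xi$, clipped to the range |

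The label $\xi$ is specified below. The *mode* $t\in\{-2m,\dots,2m\}$ is the integer nearest to $D/3$. It determines a reading depth and a cell to push:

$$d(t)=m-\lceil|t|/2\rceil,\qquad e(t)=m-\lfloor|t|/2\rfloor.$$

With $\mathrm{sgn}(0)=0$, the *position* of the register is

$$X=\begin{cases}\sum_{j<\ell}C_j2^{-j},&\ell\le d(t),\\[2pt] \sum_{j\le d(t)}C_j2^{-j}+\mathrm{sgn}(t)\,2^{-d(t)},&\ell>d(t).\end{cases}$$

Thus $X\in[-1,1]$, and $X=\pm1$ when $t=\pm2m$. Put $\iota(X)=\lfloor2^{m-2}(X+1)\rfloor\in\{0,\dots,M+1\}$. The label used by register $k$ is $\xi=\xi_k(\iota(X_1),\iota(X_2))$. It depends only on the cells and the two outputs $D$, so every gate has a legitimate input.

**The members' payoff.** The common payoff is the sum over both registers of

$$\mathbf 1\{\ell\ge K\}+\mathrm{sgn}(t)\cdot\big(\text{sum of the six actions in cell }e(t)\big).\tag{9}$$

The second term is absent when $e(t)=0$. All payoffs of $G_F$ lie in $[-14,14]$.

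### D.3 Stable distributions locate zeros

Fix a stable distribution.

**Step 1: gates compute quantiles.** Call $z$ *admissible* for a gate if

$$\mathbb P(R<z)\le p+0.01\qquad\text{and}\qquad\mathbb P(R\le z)\ge p-0.01.$$

The admissible values form a nonempty interval.

**Lemma 1.** *The output of a gate is admissible with probability at least $1-\gamma$.*

*Proof.* An exact $p$-quantile has nonnegative expected payoff against every test. Hence the setter's expected payoff is at least $-\delta_0$. Since the checker has regret at most $\delta_0$, the setter receives at least $-2\delta_0$ against each fixed test.

The values violating the second admissibility condition form an initial segment of $I$. If it is nonempty, let $w$ be its last element. The output is independent of $R$, so the test $(w,-)$ gives the setter at most $-0.01\,\mathbb P(z\le w)$. Thus $\mathbb P(z\le w)\le200\delta_0$. The first condition is symmetric. ∎

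**Step 2: the mode is concentrated and follows the label.**

**Lemma 2.** *In each register, $t$ lies in a fixed pair of consecutive modes with probability at least $1-\gamma$. If $\mathbb P(\xi=v)>3/4$ for some $v\in\{\pm1\}$, then $\mathbb P(t=2mv)\ge1-\gamma$.*

*Proof.* Let $[z_1,z_2]$ and $[z_3,z_4]$ be the admissible intervals of $D$ and $D'$. We have $z_2\le z_3$, since otherwise $0.74\le\mathbb P(Y\le z_3)\le\mathbb P(Y<z_2)\le0.26$.

Let $R$ be the input of the gate $Y$. For every real $w$,

$$\mathbb P(R\ge w)>0.6\ \Rightarrow\ z_1\ge w,\qquad\qquad\mathbb P(R\le w)>0.6\ \Rightarrow\ z_4\le w.\tag{10}$$

Indeed, in the first case every admissible value of $Y$ is at least $w$. So $\mathbb P(Y<w)\le\gamma$, whereas $\mathbb P(Y\le z_1)\ge0.24$. The second case is symmetric.

With probability at least $1-2\gamma$ we have $R\ge(z_1+z_3-3)/2$. By (10), $z_3\le z_1+3$. Hence $D\in[z_1,z_1+3]$ with probability at least $1-\gamma$. These four integers round to at most two consecutive modes.

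If $\mathbb P(\xi=1)>3/4$, then $R\ge\min\{z_1+1,6m\}$ with probability above $0.6$, and (10) forces $z_1=6m$. If $\mathbb P(\xi=-1)>3/4$, it similarly forces $z_4=-6m$, and so $z_2=-6m$. ∎

**Step 3: cells freeze.** A cell is *frozen at $v$* if all its members play $v$ almost surely. Let $\phi_j=\mathbb E[\mathrm{sgn}(t)\mathbf 1\{e(t)=j\}]$ be the expected push on cell $j$.

**Lemma 3.** *Cell $j$ is frozen at $v\in\{\pm1\}$ if either*

*(a) $v\phi_j\ge0.9$, or*

*(b) $v\phi_j\ge-\gamma$, $\ \mathbb P(\ell>j)\ge0.1$ and $\mathbb P(C_j=v)\ge0.05$.*

*Proof.* Take a member of the cell. Let $p_v$ and $p_{-v}$ be the probabilities that its five partners all play $v$ and all play $-v$. By (9) and independence, its advantage from playing $v$ is

$$2v\phi_j+w_j(p_v-p_{-v}),\qquad w_j=\mathbb P\big(K>j,\ C_l\ne*\text{ for all }l<K,\ l\ne j\big).$$

In case (a) this is at least $0.8$.

In case (b), $p_v\ge0.05$ and $p_vp_{-v}\le4^{-5}$, so $p_v-p_{-v}\ge0.03$. An admissible value $z$ of $K$ has $\mathbb P(\ell>z)\le0.03$, which forces $z>j$. It also has $\mathbb P(\ell\ge z)\ge0.01$. Therefore

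$$w_j\ge\sum_{z>j}\mathbb P(K=z)\,\mathbb P(\ell\ge z)\ge0.01(1-\gamma)\ge0.005.$$

The advantage is at least $1.5\cdot10^{-4}-2\gamma>\delta_0$, and stability applies. ∎

**Step 4: the position is concentrated.**

**Lemma 4.** *In each register, $X$ lies in a fixed interval of length $2^{2-m}$ with probability at least $0.9-\gamma$.*

*Proof.* Let $\mathcal T=\{t_0,t_0+1\}$ be the pair from Lemma 2, and put $e_0=\min_{t\in\mathcal T}e(t)$. If $e_0=0$, both modes have depth zero and the same sign, so $X$ is constant on $\{t\in\mathcal T\}$. Assume from now on that $e_0\ge1$.

For $j<e_0$ we have $|\phi_j|\le\gamma$, and $d(t)\ge j$ on $\mathcal T$. If also $\mathbb P(\ell>j)\ge0.1$, then one sign $v$ has $\mathbb P(C_j=v)\ge0.05$, and Lemma 3(b) freezes the cell.

Suppose some $j<e_0$ has $\mathbb P(\ell>j)<0.1$, and take the first such $j$. All earlier cells are frozen, so $\mathbb P(\ell=j)>0.9$. The position is constant on $\{\ell=j,\ t\in\mathcal T\}$, as required.

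Otherwise all cells before $e_0$ are frozen. Put $x_0=\sum_{j<e_0}C_j2^{-j}$. If $e_0=m$, then $|X-x_0|\le2^{1-m}$ on $\{t\in\mathcal T\}$, as required.

If $e_0<m$, the two modes have the same nonzero sign. By symmetry, take it to be positive. Two cases remain.

- *$t_0$ is even.* Both modes push cell $e_0$, and their depths are $e_0$ and $e_0-1$. Since $\phi_{e_0}\ge1-2\gamma$, the cell is frozen at $1$. Both modes then give $X=x_0+2^{1-e_0}$.
- *$t_0$ is odd.* Both modes have depth $e_0$, and $\phi_{e_0}\ge-\gamma$. In either mode, $X=x_0+2^{1-e_0}$ if $C_{e_0}=1$, and $X=x_0$ if $C_{e_0}\in\{-1,*\}$. If $\mathbb P(C_{e_0}=1)\ge0.1$, then also $\mathbb P(\ell>e_0)\ge0.1$, and Lemma 3(b) freezes the cell at $1$. Otherwise $X=x_0$ with probability at least $0.9-\gamma$. ∎

**Step 5: the positions surround a zero.**

**Lemma 5.** *Some $2\times2$ block of the extended grid contains a zero of $F$, and contains $(\iota(X_1),\iota(X_2))$ with probability above $3/4$.*

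*Proof.* Lemma 4 gives a block with probability at least $0.8-2\gamma>3/4$. Suppose it contains no zero. It contains no opposite values, so its values lie in $\{(v_1,0),(0,v_2)\}$ for some signs $v_1,v_2$. If $v_1=v_2$, then $\xi_2=v_1$ throughout the block. Otherwise $\xi_1=v_1$ throughout the block.

So for some $k$, the label of register $k$ equals $v_1$ with probability above $3/4$. Lemma 2 gives $X_k=v_1$ with probability at least $1-\gamma$. On that side of the grid the label is $-v_1$, a contradiction. ∎

### D.4 Completing the proof

Rescale the payoffs by $u\mapsto(u+14)/28$ and apply Theorem 1 with $L=16$. If $n>12m+16$, add binary members who affect nothing. An outsider in the team has at most $2(24m+2)\le4n$ actions.

Number the outsiders so that the last belongs to a gate $K$. The reward $r_1$ involves only this outsider's payoff and the signs, so it does not depend on $F$. One query to $F$ determines an entire transition distribution.

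Put $T=28\tau/\kappa$ and $\varepsilon'=28\varepsilon/\kappa$. For small $c$, Theorem 1(b) turns an $(\varepsilon,\tau)$-equilibrium of the team into an $(\varepsilon',T)$-equilibrium $y$ of $G_F$. We claim that $y$ is close to a stable distribution.

By (6), for small $c$, each outsider's regret is at most $\varepsilon'+T\log(24m+2)\le\delta_0/2$.

Now suppose a member prefers one action by at least $\delta_0/2$ and plays the other with probability $p$. Binary entropy satisfies $\mathcal H(p)\le p\theta+e^{-\theta}$ for all $\theta$. Taking $\theta=\delta_0/(4T)$ gives

$$\varepsilon'\ge\frac{p\delta_0}2-T\mathcal H(p)\ge\frac{p\delta_0}4-Te^{-\delta_0/(4T)}.$$

Summed over all such members, these probabilities total at most

$$\frac{48m}{\delta_0}\Big(\varepsilon'+Te^{-\delta_0/(4T)}\Big)\le\frac{\delta_0}{200}.$$

The last inequality holds for small $c$, because $\varepsilon\le c/m$ and $\tau\le c/\log m$.

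Make each such member play its preferred action. This moves $y$ by at most $\delta_0/200$ in TV distance, so every advantage and regret changes by less than $\delta_0/2$. The resulting distribution is stable.

By Lemma 5, a block containing a zero has probability above $1/2$ under $y$ itself. The coordinatewise median of $(\iota(X_1),\iota(X_2))$ under $y$ lies in this block, and it can be computed without querying $F$. At most nine further queries find the zero.

A zero can be verified, so we may repeat the learner until it succeeds. A learner using $N$ samples thus finds a zero with $O(N+1)$ expected queries. The Fact gives $N=\Omega(2^m)$. ∎

## E Proof of Theorem 4

We use the following consequence of [13, Corollary 1.9]. For some constant $\varepsilon_0>0$, finding an $\varepsilon_0$-NE with probability $2/3$ in an $n$-player binary-action game with payoffs in $[0,1]$ requires $2^{\Omega(n)}$ payoff queries.

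Let $G$ be such a game, with actions $b_i=\pm1$. Put $\Delta_i(\boldsymbol b)=u_i(1,b_{-i})-u_i(-1,b_{-i})$.

**Step 1: two different slopes.** Joint convexity of $\rho$ makes $\Psi(\cdot,V)$ convex. Rescale $V$ into $[0,1/2]^S$. Choose $P_0,P_1$ so that $\psi(p)=\Psi((1-p)P_0+pP_1,V)$ is not affine on $(0,1)$.

A convex function has a second-order expansion almost everywhere. We may therefore choose two such points $p_-<p_+$ in $(0,1)$ with $\psi'(p_\pm)=\alpha\pm\beta$ and $\beta>0$. Implicit constants below depend only on these choices.

**Step 2: the team.** For small $T>0$, set $\lambda=T^2$, $\tau=\beta\lambda T$ and $\varepsilon=\tau T^2$. Add an agent $0$ who chooses $(k,v,\omega)\in[n]\times\{\pm1\}^2$, and let $g=Tv\Delta_k(\boldsymbol b)-vb_k$.

The second-step reward is $V$. At the first step the transition is $(1-p)P_0+pP_1$, where

$$p=p_\omega+\lambda\omega g,\qquad r_1=\tfrac34-\psi(p_\omega)-\lambda\alpha\omega g+\lambda\beta vb_k.$$

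Both numbers lie in $[0,1]$ for small $T$. Each sample costs two payoff queries to $G$.

**Step 3: decoding an equilibrium.** Fix an $(\varepsilon,\tau)$-equilibrium and write $\bar\Delta_k=\mathbb E\Delta_k$. Expanding $\psi$ at $p_\omega$ gives

$$Q_{0,1}(k,v,\omega)=\tfrac34+\tau v\bar\Delta_k+O(\lambda^2).$$

Here $\lambda^2/\tau=O(T)$. By (5) and Pinsker's inequality, agent $0$ plays within $O(T)$ in TV distance of the distribution proportional to $e^{v\bar\Delta_k}$. Under that distribution, $\omega$ is fair and independent of $(k,v)$. Hence $\mathbb E[\omega g\mid b_i]=O(T)$ for every $i\ge1$.

Since $\psi$ is Lipschitz near $[p_-,p_+]$, it follows that

$$Q_{i,1}(1)-Q_{i,1}(-1)=2\lambda\beta\left(\frac{\sinh\bar\Delta_i}{\sum_k\cosh\bar\Delta_k}+O(T)\right).$$

The action that is better in $G$ therefore has an advantage of at least $\lambda\beta(|\bar\Delta_i|/n-O(T))$ in the team. By (6), agent $i$'s regret in the team is at most $2\tau=2\lambda\beta T$. So its regret in $G$ is $O(nT)$.

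Taking $T=c'/n$ with $c'$ small yields an $\varepsilon_0$-NE of $G$. This choice gives $\tau=\Theta(n^{-3})$ and $\varepsilon=\Theta(n^{-5})$, and the lower bound follows. ∎
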